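\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\CE}[2]{\mathrm{CE}(#1\,\|\,#2)}
\newcommand{\ER}{\mathrm{EntRate}}
\newcommand{\eps}{\varepsilon}

\title{Entropy Rate Calibration from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model is calibrated when the entropy rate of its generations equals its cross entropy on real text. Braverman et al.\ showed that raising a smoothed model to its best power calibrates it, brings its entropy rate near that of the language, and lowers its cross entropy. We derive all three conclusions from one elementary inequality, used twice. The proof takes no derivative of a partition function and needs no variance bound or Taylor expansion. The two quantitative bounds of the original theorem are false as printed: most importantly, the improvement lacks a factor inversely proportional to the sequence length. We give counterexamples, prove the corrected bounds, and show that their constants are optimal.
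\end{abstract}

\section{Introduction}

Text sampled from a language model often has a higher entropy rate than the model's test loss would suggest. \citet{braverman} documented this effect and proposed a remedy: mix the model with a little uniform noise, and then raise its sequence probabilities to the power that minimizes cross entropy. Their main result (Theorem~4.4) says that the fitted model is calibrated, that its entropy rate is close to the true one, and that its loss has dropped by an amount quadratic in the initial miscalibration.\footnote{Statement numbers and corrections refer to the arXiv version of June 2019.}

Their proof studies the loss as a function of the exponent. The first derivative gives a moment condition, which a further calculation turns into calibration. The second derivative is a variance, which is bounded along the whole family and passed to Taylor's theorem. Here we ask: \emph{how much of this analysis does the theorem need?}

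\paragraph{Our contributions.}
First, we replace both halves of the argument with one fact: \emph{every miscalibrated model is improved by an explicit power of itself.} Applied to the initial model, this is the improvement bound. Applied to the fitted model, which no power can improve, it gives calibration. The fact comes from the arithmetic--geometric mean inequality, through a step size familiar from maximum entropy estimation.

Second, we determine the correct form of the theorem. Its calibration claim holds as stated. Its two inequalities do not, so they have no proof in their printed form. We prove them with the best possible constants, for the same algorithm and under the same hypothesis. Section~\ref{sec:sharp} lists each difference, with a counterexample showing that it is forced.

\section{Related Work}

\paragraph{Entropy calibration and temperature scaling.}
\citet{cao} calibrate a model using predictions of future entropy, with a guarantee based on approximate stationarity of the loss. \citet{ahmed} develop a multi-step version of the lookahead method of \citet{braverman}. For classifiers, \citet[Proposition~1]{mattei} express the first two derivatives of the tempered loss as a calibration gap and a variance. We are not aware of a later proof of all three conclusions, or of an earlier correction of the printed bounds.

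\paragraph{Information projections.}
Classical results offer a second route to the theorem. One establishes moment matching at the optimum, deduces the Pythagorean identity for relative entropy \citep{csiszar,dellapietra}, and applies Pinsker's inequality to the fitted and initial models. Our proof has neither of the first two stages. In place of the third, it uses only the scalar, two-point case, which we verify in a line.

\paragraph{Iterative scaling and boosting.}
The estimate behind our lemma is not new. The odds-ratio step and its gain appear for binary features in \citet[Proposition~3.2]{dellapietra}, and a step of this form for $[0,1]$-valued features underlies the sequential updates of \citet{dudik}. The same convexity calculation proves Theorem~1 of \citet{hoeffding}, and a close relative sets the step size of AdaBoost \citep{freund}. The idea that the constraints must hold once no step makes progress comes from convergence proofs for iterative scaling \citep{dellapietra}. Our observation is that when the feature is the model's own log loss, this one estimate gives the entire calibration theorem.

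\section{Preliminaries}

All distributions are on the $N=M^T$ sequences of length $T\ge1$ over a vocabulary of size $M\ge2$. Logarithms are natural, and $H$ and $\mathrm{KL}$ denote entropy and relative entropy. Let $P$ be the true distribution. For a model $D$, write
\[
\CE{P}{D}=\frac1T\,\E_{P}\log\frac1{D},\qquad
\ER(D)=\frac1T\,\E_{D}\log\frac1{D},\qquad
\Delta(D)=\CE{P}{D}-\ER(D).
\]
Thus $D$ is calibrated when $\Delta(D)=0$. Recall that $\CE{P}{D}-\ER(P)=\frac1T\KL{P}{D}\ge0$.

The \emph{powers} of a strictly positive $D$ are the distributions $D_\alpha\propto D^{1+\alpha}$, for $\alpha\in\mathbb R$. A power of a power of $D$ is again a power of $D$.

As in \citet{braverman}, the learned model $Q$ satisfies
\begin{equation}\label{eq:acc}
\frac1T\KL{P}{Q}\le\eps
\end{equation}
for some $\eps\in(0,1)$. With $U$ the uniform distribution and $\gamma\in(0,1)$, put
\[
R=(1-\gamma)Q+\gamma U,\qquad B=\log M+\frac{\log(1/\gamma)}{T},
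\]
so that $R\ge\gamma/N=e^{-TB}$ everywhere. Their Algorithm~1 takes $\gamma=\eps$ and returns the power of $R$ with the least cross entropy.

\section{Calibration and Entropy Rates}\label{sec:ent}

We state the lemma and the theorem, and then compare the theorem with its printed version. The proofs are in Appendix~\ref{app:ent}.

\subsection{Calibration by improvement}

\begin{lemma}\label{lem:step}
(Miscalibrated models can be improved)
Suppose that $D(w)>e^{-TK}$ for every sequence $w$. Then some power $D_\alpha$ satisfies
\[
\CE{P}{D_\alpha}\le\CE{P}{D}-\frac2T\left(\frac{\Delta(D)}{K}\right)^2 .
\]
\end{lemma}

The exponent is given in closed form by $T$, $K$, $\CE{P}{D}$ and $\ER(D)$. Using the lemma once at the input of the algorithm and once at its output gives the main result.

\begin{theorem}\label{thm:main}
(Entropy rate calibration)
Assume \eqref{eq:acc}, and let $S=R_{\alpha^*}$, where $\alpha^*$ minimizes $\CE{P}{R_\alpha}$. Then $S$ is calibrated,
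\begin{equation}\label{eq:cal}
\CE{P}{S}=\ER(S),
\end{equation}
its entropy rate is near the true one,
\begin{equation}\label{eq:close}
0\le\ER(S)-\ER(P)\le\eps+\frac1T\log\frac1{1-\gamma},
\end{equation}
and it improves on $R$:
\begin{equation}\label{eq:gain}
\CE{P}{S}\le\CE{P}{R}-\frac2T\left(\frac{\CE{P}{R}-\ER(R)}{\log M+\frac{\log(1/\gamma)}{T}}\right)^2 .
\end{equation}
\end{theorem}

Like the original, this statement presumes that a minimizer exists. Remark~\ref{rem:exist} shows that one always does if $\alpha^*=\pm\infty$ is allowed, and that the theorem still holds in that case.

\subsection{Corrections and sharpness}\label{sec:sharp}

For $\gamma=\eps$, Theorem~\ref{thm:main} differs from the printed theorem in three places.
\begin{enumerate}
\item[(a)] The printed numerator in \eqref{eq:gain} has $\ER(Q)$ in place of $\ER(R)$. This appears to be a misprint, since the original proof writes one symbol for both models.
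\item[(b)] The printed coefficient in \eqref{eq:gain} is $1/2$ in place of $2/T$. To obtain it, the original argument would need the variance of $\log R$ to be at most $TB^2$ under every power of $R$. The range of $\log R$ gives only $(TB)^2/4$, and with this bound that argument also yields $2/T$.
\item[(c)] The printed upper bound in \eqref{eq:close} is $(1+1/T)\eps$. It rests on $-\log(1-\eps)\le\eps$, which has the wrong direction. The discrepancy is at most $\eps^2/T$ for $\eps\le1/2$.
\end{enumerate}

\begin{proposition}\label{prop:sharp}
(Sharpness) Let $\gamma=\eps$.
\begin{enumerate}
\item[(a)] With $\ER(Q)$ in the numerator, \eqref{eq:gain} is false for every positive coefficient.
\item[(b)] For each $T$, the coefficient $2/T$ in \eqref{eq:gain} is the largest that is valid for all $M,\eps,P,Q$. In particular, the printed coefficient $1/2$ is valid exactly when $T\le4$.
\item[(c)] For each $T$ and $\eps$, the upper bound in \eqref{eq:close} is the smallest that is valid for all $M,P,Q$.
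\end{enumerate}
\end{proposition}

The printed bound $(1+1/T)\eps$ can be kept by smoothing slightly less: it is exactly \eqref{eq:close} with $\gamma=1-e^{-\eps}$.

\section{Calibration and Memory}\label{sec:mem}

The same estimate also gives the other theorem of \citet[Theorem~5.1]{braverman}, where it takes the place of a first-order optimality condition. Let $(Z,Y,X)$ be the next word, the recent past and the distant past under $P$. Let $\widehat P(\cdot\mid Y,X)$ be a model with finite expected log loss, and let $\widehat Z$ be sampled from it. Let $\widetilde P(\cdot\mid Y)$ be a strictly positive model that sees only the recent past.

\begin{theorem}\label{thm:mem}
(Memory bound)
Suppose that no conditional model proportional to $\widehat P\cdot\widetilde P^{\,\alpha}$, with $\alpha\in\mathbb R$, has smaller expected log loss than $\widehat P$. Then
\[
I(\widehat Z;X\mid Y)\le\E\log\frac1{\widetilde P(Z\mid Y)}-H(\widehat Z\mid Y,X).
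\]
\end{theorem}

\section{Conclusion}

Miscalibration can always be exchanged for lower loss by taking a power, so the best power is calibrated. In the worst case, the gain per word is only $2/T$ times the squared normalized gap. The examples that force this rate have log probabilities that fluctuate on the scale of the whole sequence. It would be useful to know how close trained language models come to this behavior.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:ent}}\label{app:ent}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The function $f=\frac1{TK}\log\frac1D$ takes values in $(0,1)$. Its means $a=\E_Pf$ and $b=\E_Df$ satisfy $a-b=\Delta(D)/K$. Choose
\[
s=\frac{a(1-b)}{b(1-a)},\qquad \alpha=-\frac{\log s}{TK},
\qquad\text{so that}\qquad D_\alpha=\frac{D\,s^f}{\E_D\,s^f}.
\]
The arithmetic--geometric mean inequality $s^f\le1-f+fs$ gives $\E_D\,s^f\le1-b+bs=\frac{1-b}{1-a}$. Therefore
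\begin{align*}
T\bigl(\CE{P}{D}-\CE{P}{D_\alpha}\bigr)
=a\log s-\log\E_D\,s^f
&\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\\
&=\int_b^a\frac{a-u}{u(1-u)}\,du\;\ge\;2(a-b)^2 .
\end{align*}
The last step holds for either order of $a$ and $b$, because $u(1-u)\le\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the lemma to $R$ with any $K>B$. Since $S$ is at least as good as every power of $R$, letting $K\downarrow B$ gives \eqref{eq:gain}.

Now apply the lemma to $S$, with any sufficiently large $K$. The powers of $S$ are powers of $R$, so none of them improves on $S$. Hence $\Delta(S)=0$, which is \eqref{eq:cal}.

By \eqref{eq:cal}, $\ER(S)-\ER(P)=\frac1T\KL{P}{S}$. Optimality of $S$ and the bound $R\ge(1-\gamma)Q$ give
\[
0\le\KL{P}{S}\le\KL{P}{R}\le\KL{P}{Q}+\log\frac1{1-\gamma},
\]
and \eqref{eq:close} follows from \eqref{eq:acc}.
\end{proof}

This completes the proof of the main theorem. The rest of this appendix treats infinite exponents and the counterexamples.

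\begin{remark}\label{rem:exist}
(Existence of the minimizer)
As $\alpha\to+\infty$ or $-\infty$, the power $R_\alpha$ tends to the uniform distribution on the sequences where $R$ is largest or smallest, respectively. So $\alpha\mapsto\CE{P}{R_\alpha}$ is continuous from $[-\infty,\infty]$ to $[0,\infty]$, and it attains a finite minimum. If $\alpha^*=\pm\infty$, then $S$ is uniform on a set $A$ containing the support of $P$, and both sides of \eqref{eq:cal} equal $\frac1T\log|A|$. The proofs of \eqref{eq:close} and \eqref{eq:gain} are unchanged.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Take $T=1$, $M=2$, $\eps=\frac12$, $Q=(\frac34,\frac14)$ and $P=R=(\frac58,\frac38)$. Then $\KL{P}{Q}\le\log\frac32<\eps$. No model improves on $R$, yet $\CE{P}{R}=H(R)>H(Q)$.

\medskip\noindent
(b) Let $\delta$ be the point mass at a sequence $w_0$, and take
\[
P=Q=\tfrac12\delta+\tfrac12U,\qquad\text{so that}\qquad R=\tfrac{1-\eps}2\,\delta+\tfrac{1+\eps}2\,U .
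\]
Both $P$ and $R$ are constant off $w_0$ and larger at $w_0$, so $P$ is a power of $R$. Thus $S=P$, and the improvement is $G=\frac1T\KL{P}{R}$. Also,
\[
\frac{|\Delta(R)|}{B}=\frac\eps2\Bigl(1-\frac1N\Bigr)\,
\frac{\log\bigl(1+\frac{1-\eps}{1+\eps}N\bigr)}{\log(N/\eps)} .
\]
As $M\to\infty$, this tends to $\eps/2$, while $TG\to-\frac12\log(1-\eps^2)$. Hence
\[
\frac{G}{(\Delta(R)/B)^2}\longrightarrow\frac2T\cdot\frac{-\log(1-\eps^2)}{\eps^2},
\]
which tends to $2/T$ as $\eps\to0$.

The printed coefficient also fails over a binary vocabulary. For $M=2$, $T=100$ and $\eps=\frac12$, we have $|\Delta(R)|/B>0.24$, so it would require $G>0.028$. But $P\le2R$ gives $G\le(\log2)/100<0.007$.

\medskip\noindent
(c) Put $q=e^{-T\eps}$ and $\theta=(1-\eps)q+\eps<1$. Fix $c\in(\theta,1)$ and let $M$ be large. Let $P$ be uniform on a set $A$ of $\lfloor N^c\rfloor$ sequences, and let $Q=qP+(1-q)V$, where $V$ is a distribution on the complement of $A$. For every such $V$ we have $\KL{P}{Q}=T\eps$, and on $A$ the model $R$ takes the constant value
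\[
r=\frac{R(A)}{|A|},\qquad\text{where}\quad R(A)=(1-\eps)q+\frac{\eps|A|}{N}.
\]
If $V$ is a point mass, then $R$ is a mixture of $P$, $U$ and a point mass, so
\[
H(R)\le\log3+\theta\log N<\log|A|\le\log(1/r).
\]
If $V$ is uniform on the complement of $A$, then $r$ is the largest value of $R$, because $|A|/N<q$. In that case $H(R)\ge\log(1/r)$. By continuity, some $V$ gives $H(R)=\log(1/r)$.

For this $V$, Jensen's inequality gives $\E_R R^\alpha\ge e^{-\alpha H(R)}=r^\alpha$ for all $\alpha$. Thus $R_\alpha\le r$ on $A$, and $\alpha=0$ is optimal. By \eqref{eq:cal},
\[
\ER(S)-\ER(P)=\frac1T\log\frac1{R(A)}\longrightarrow\eps+\frac1T\log\frac1{1-\eps}
\qquad\text{as }M\to\infty.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:mem}}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
Choose $L$ so large that $f(z,y)=\frac1L\log\frac1{\widetilde P(z\mid y)}$ takes values in $(0,1)$. Put $a=\E f(Z,Y)$ and $b=\E f(\widehat Z,Y)$, and define $s$ as in the proof of Lemma~\ref{lem:step}. Multiplying $\widehat P$ by $s^f=\widetilde P^{\,-(\log s)/L}$ and renormalizing lowers the expected log loss by
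\[
a\log s-\E\log\E\bigl[s^{f(\widehat Z,Y)}\bigm|Y,X\bigr]
\;\ge\;a\log s-\log\E\,s^{f(\widehat Z,Y)}\;\ge\;2(a-b)^2,
\]
by Jensen's inequality and the calculation in that proof. The hypothesis therefore forces $a=b$. Since entropy is at most cross entropy,
\[
H(\widehat Z\mid Y)\le Lb=La=\E\log\frac1{\widetilde P(Z\mid Y)}.
\]
Subtracting $H(\widehat Z\mid Y,X)$ from both sides gives the claim.
\end{proof}

\end{document}
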